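# A Newton-like method that solves nearly square random polynomial systems of equal degree in O(log n) steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many evaluations of a function and its Jacobian are needed to solve a large polynomial system when no good starting point is known. For $m$ real Kostlan–Shub–Smale random equations of a common degree $d\ge2$ in $n$ unknowns, we give a deterministic Newton-like method whose steps are mutually orthogonal. If $m\le n-C\log n$, then with probability at least $1-1/n$ it reaches, in $O(\log n)$ evaluations, a point from which Newton's method converges quadratically to a real solution. The constants do not depend on $d$. If $m=n$, it reduces the relative residual to $\varepsilon$ in $O(\log(1/\varepsilon))$ evaluations with high probability, provided $\varepsilon\ge C(\log n)/n$; we do not obtain an exact solution in this case. For $d\le\exp(n^{1/3})$ and $n-m\le n^{0.99}$, no method based on function values and Jacobians reaches the same residuals faster by more than a constant factor, even with unlimited memory. The upper bounds extend to unequal degrees, with losses polynomial in the ratio of the largest degree to the smallest.

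**Keywords:** Newton-like method, Random polynomial system, Smale's 17th problem, Evaluation complexity

**Mathematics Subject Classification:** 65H10, 65Y20, 60B20

## Background

Let $F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$, $m\le n$, be a smooth map with Jacobian $J$. Our subject is the system

$$F(x)=0. \tag{1}$$

Near a regular solution, Newton's method for (1) is governed by the Newton–Kantorovich theorem (Ortega and Rheinboldt 1970). That theorem does not say how long it takes to get near a solution.

Saheya et al. (2016) used the previous iterate to save iterations without making extra evaluations. Their step solves

$$\bigl(J(x_k)+F(x_k)b_k^{\mathrm T}\bigr)s_k=-F(x_k), \tag{2}$$

where $b_k$ is a multiple of the previous step $s_{k-1}$. They proved local quadratic convergence. In their experiments, which go up to $n=500$, the iteration counts grow very slowly with $n$ or not at all. This suggests a question that local theory cannot answer. If we start far from a solution and use earlier evaluations in the best possible way, how must the number of evaluations grow with the dimension?

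The standard test class for such questions consists of the Gaussian polynomial systems of Kostlan (1993) and Shub and Smale (1993). Smale's 17th problem (Smale 1998) asks for a polynomial-time algorithm for square complex systems of this kind. It was solved through the work of Beltrán and Pardo (2009), Bürgisser and Cucker (2011) and Lairez (2017). Lairez (2020) reduced the average number of continuation steps to $O(n^4D^2)$, where $D$ is the largest degree.

These methods do not apply over the reals. There, Montanari and Subag (2024) gave a polynomial-time Hessian descent algorithm for $m\le n-C\sqrt{n\log n}$, and another algorithm for square systems of very large degree. They also studied approximate solutions (Montanari and Subag 2023) and the limits of Lipschitz algorithms (Montanari and Subag 2026). To our knowledge, all published bounds on the number of steps needed to find a solution when $m/n\to1$ grow at least like a power of $n$.

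In this paper we show that for nearly square real systems the growth is logarithmic. Let all degrees be at least 2, and let $\Lambda$ be the ratio of the largest degree to the smallest. With high probability, the following statements hold.

1. For every $m\le n$, the residual of our method decreases linearly, with a ratio that depends only on $\Lambda$, at least until it has fallen by a factor of order $\Lambda(\log n)/n$ (Theorem 1).
2. If $n-m\ge C\Lambda^4\log n$, the method enters the region of quadratic convergence of a real solution after $O(\Lambda\log n)$ evaluations (Theorem 2).
3. For equal degrees $d\le\exp(n^{1/3})$ and $n-m\le n^{0.99}$, no method based on values and Jacobians converges faster than linearly during its first $c\log n$ evaluations (Theorem 3).

For equal degrees, this reduces the number of steps from polynomial to logarithmic. It also reduces the number of spare unknowns from order $\sqrt{n\log n}$ to order $\log n$.

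Several ingredients come from earlier work. Steps orthogonal to the current point were used for spin glasses by Subag (2021). Descent in or near the kernel of the Jacobian appears in Montanari and Subag (2023, 2024). Our conditioning argument follows Bolthausen (2014), and the device of isolating one row of a perturbed matrix is from Sankar et al. (2006). The new part is an estimate for one step that keeps its form as the step length decreases (Lemma 5), together with a dual estimate that gives the lower bound.

The next section describes the method. Section "Convergence analysis" proves the upper bounds, and section "Comparison with other methods" proves the lower bound. A short conclusion follows.

## Local model and orthogonal Newton's method

Let $f_i$ be a polynomial of degree $d_i$, and put

$$D=\max_i d_i,\qquad \Lambda=D/\min_i d_i,\qquad \kappa=n-m .$$

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{HS}$ for the Frobenius norm. With $\nu(x)=(1+\|x\|^2/D)^{1/2}$, define the normalized system at $x$ by

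$$F_x(w)=\operatorname{diag}\bigl(\nu(x)^{-d_i}\bigr)\,F\bigl(x+\nu(x)w\bigr),\qquad r(x)=F_x(0),\qquad A(x)=F_x'(0). \tag{3}$$

One evaluation of $F$ and $J$ at $x$ gives $r(x)$ and $A(x)$. The residual $r(x)$ is the value of the homogenized system at the unit vector $(1,x/\sqrt D)/\nu(x)$.

If $w\perp x$ and $x'=x+\nu(x)w$, then $\nu(x')=\nu(x)\nu(w)$. Hence

$$r(x')=\operatorname{diag}\bigl(\nu(w)^{-d_i}\bigr)F_x(w),\qquad A(x')=\operatorname{diag}\bigl(\nu(w)^{1-d_i}\bigr)F_x'(w). \tag{4}$$

The correction in (2) acts only along the direction already travelled, and vanishes on $s_{k-1}^\perp$. We use memory in the complementary way and move only in directions orthogonal to all previous steps. For Gaussian systems, the linear model in those directions is exactly the conditional expectation of $F$ given everything observed so far (Lemma 4).

**Algorithm 1 (Orthogonal Newton's method).** Choose $\delta_0,\theta\in(0,1)$ and an integer $q\le n$, and put $\delta_k=\delta_0\theta^k$.

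*Step 1.* Set $x_0=0$, $P_0=I$ and $k=0$.

*Step 2.* Evaluate $r_k=r(x_k)$ and $A_k=A(x_k)$. If $k=q$, go to Step 5.

*Step 3.* Let $s_k$ minimize $\|r_k+A_ks\|$ subject to $P_ks=s$ and $\|s\|=\delta_k$.

*Step 4.* Set
$$x_{k+1}=x_k+\nu(x_k)s_k,\qquad P_{k+1}=P_k-\frac{s_ks_k^{\mathrm T}}{s_k^{\mathrm T}s_k}.$$
Increase $k$ by one and go to Step 2.

*Step 5.* Starting at $x_q$, apply Newton's method to the restriction of $F$ to the affine space $x_q+\operatorname{range}(P_qA_q^{\mathrm T})$.

Step 3 is a linear least squares problem on a sphere. It is solved by one singular value decomposition and a scalar equation (Gander 1981). Ties are broken by a fixed measurable rule, here and in the proofs. We assume exact arithmetic and count evaluations of $(F,J)$.

## Convergence analysis

**Assumption 1** We have $n\ge2$, $1\le m\le n$ and $d_i\ge2$. The $f_i$ are independent centred Gaussian polynomials with

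$$\mathbb E f_i(x)f_i(y)=\xi_i(x^{\mathrm T}y),\qquad \xi_i(u)=\frac D{d_i}\Bigl(1+\frac uD\Bigr)^{d_i}. \tag{5}$$

This is the Kostlan–Shub–Smale distribution, up to a scaling of the variables and the equations. For $m=n$ and equal degrees, the *relative residual* $\|r(x)\|/\sqrt n$ is close to 1 at any fixed point $x$.

Put $\psi_i(u)=\xi_i(u)-\xi_i(0)-u$. We have $\xi_i(0)\le\Lambda$ and $\xi_i'(0)=1$. For $l\ge1$, the coefficient of $u^l$ in $\xi_i$ is at most $1/l!$.

The letters $c,C$ denote positive absolute constants that may change from line to line; numbered constants are fixed. "Outside probability $\pi$" means except on an event of probability at most $\pi$. A standard Gaussian vector or matrix has independent $N(0,1)$ entries.

**Lemma 1** *Let $y\ge0$.*

*(a) If $g$ is a standard Gaussian vector and $Z$ is a fixed matrix, then $\|Zg\|\le\|Z\|_{HS}+y\|Z\|$ outside probability $e^{-y^2/2}$. A Gaussian vector in $\mathbb R^h$ with covariance $v^2I$ and any mean has norm at least $v\sqrt h/2$ outside probability $e^{-ch}$.*

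*(b) If $b\le a$, the singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt b+y$ of $\sqrt a$ outside probability $2e^{-y^2/2}$.*

*(c) Let $X_z$ be a continuous centred Gaussian process indexed by a compact subset of an ellipsoid with semi-axes $a_j$. If $\mathbb E(X_z-X_{z'})^2\le L^2\|z-z'\|^2$ and $\mathbb EX_z^2\le v^2$, then $\sup_zX_z\le L(\sum a_j^2)^{1/2}+vy$ outside probability $e^{-y^2/2}$.*

*Proof* These are standard consequences of Gaussian concentration, the chi-square tail bound, and the inequalities of Anderson, Gordon and Sudakov–Fernique. See Anderson (1955), Davidson and Szarek (2001) and Vershynin (2018). □

For an $m\times n$ matrix $B$, let $\sigma_1(B)\le\dots\le\sigma_n(B)$ be the square roots of the eigenvalues of $B^{\mathrm T}B$. The first $\kappa$ of them vanish.

**Lemma 2** *Let $B$ be a standard Gaussian $m\times n$ matrix and let $1\le h\le n$. Outside probability $Ce^{-ch}$,*

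$$\sigma_j(B)\le \frac{C_1j}{\sqrt n}\quad\text{for all } j\ge h,\qquad \sigma_j(B)\ge \frac{c_1j}{\sqrt n}\quad\text{for all } j\ge\max(h,\kappa+1).$$

*Proof* For a square matrix and a single $j$, the upper bound fails with probability at most $Ce^{-cj}$. This follows from Szarek (1991, Theorem 1.2) if $j\le n/2$, and from Lemma 1(b) otherwise. Deleting rows can only decrease $\sigma_j$.

For $j>\kappa$, the number $\sigma_j(B)$ is at least the least singular value of the first $n-j+1$ rows of $B$. By Rudelson and Vershynin (2009, Theorem 1.1), the latter is below $\epsilon(\sqrt n-\sqrt{n-j})$ with probability at most $(C\epsilon)^j+e^{-cn}$. Take $\epsilon$ to be a small constant and sum over $j$. □

The next lemma says that Gaussian noise can be cancelled by a short step, except in $O(h)$ directions.

**Lemma 3** *Let $h$ be an integer with $1\le h\le n$ and $\kappa\le3h$. Let $\tilde B$ differ from a standard Gaussian $m\times n$ matrix by an arbitrary random matrix of rank at most $h$. Suppose that $\tilde B$ is measurable with respect to a $\sigma$-field $\mathcal G$ and that, given $\mathcal G$, the vector $z\in\mathbb R^m$ is centred Gaussian with covariance at most $v^2I$.*

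*Then there are an orthogonal projector $\Pi$ determined by $\tilde B$, and a vector $s\in\operatorname{range}\tilde B^{\mathrm T}$ determined by $\tilde B$ and $z$, such that $z+\tilde Bs=\Pi z$ and, outside probability $Ce^{-ch}$,*

$$\|s\|\le Cv\sqrt{n/h},\qquad \|\Pi z\|\le3v\sqrt h .$$

*The same holds with $\tilde B^{\mathrm T}$ in place of $\tilde B$ and $z\in\mathbb R^n$.*

*Proof* By Lemma 2 and interlacing, outside probability $Ce^{-ch}$ we have

$$\sigma_j(\tilde B)\ge \frac{c_1(j-h)}{\sqrt n}\ge \frac{c_1j}{2\sqrt n}\qquad(4h<j\le n).$$

Let $Z$ be the pseudo-inverse of $\tilde B$ truncated to these indices, with $Z=0$ if there are none. Put $s=-Zz$ and $\Pi=I-\tilde BZ$. On the event above, $\|Z\|\le C\sqrt n/h$, $\|Z\|_{HS}\le C\sqrt{n/h}$ and $\operatorname{rank}\Pi\le4h$. Now apply Lemma 1(a) conditionally on $\mathcal G$, with $y=\sqrt h$.

For the transposed statement use $Z^{\mathrm T}$. The projector $I-\tilde B^{\mathrm T}Z^{\mathrm T}$ also has rank at most $4h$. □

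Let $e_0,e_1,\dots$ be orthonormal random vectors. Put $V_k=\operatorname{span}(e_0,\dots,e_{k-1})$, with $V_0=\{0\}$, and $W_k=V_k^\perp$. We call the sequence *adapted* if each $e_k$ is a measurable function of the earlier vectors and of the restrictions of $F$ and $J$ to $V_k$.

**Lemma 4** *Let Assumption 1 hold, let $(e_k)$ be adapted, and let $t_0,t_1,\dots$ be nonrandom real numbers. Put*

$$x_0=0,\qquad x_{k+1}=x_k+\nu(x_k)t_ke_k,\qquad r_k=r(x_k),\qquad A_k=A(x_k).$$

*On an enlarged probability space there are a filtration $(\mathcal F_k)$ and matrices $B_k$, with $e_0,\dots,e_k,r_k,B_k$ measurable for $\mathcal F_k$, such that the following hold.*

*(i) Given $\mathcal F_k$, the remainder $R_k(w)=F_{x_k}(w)-r_k-A_kw$, $w\in W_k$, is centred Gaussian. Its components are independent, with covariances $\psi_i(w^{\mathrm T}w')$.*

*(ii) Each $B_k$ is a standard Gaussian $m\times n$ matrix and agrees with $A_k$ on $W_k$. Also $B_0=A_0$ is independent of $r_0$.*

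*(iii) There are standard Gaussian $g_k\in\mathbb R^m$ and $G_k\in\mathbb R^{m\times n}$, measurable for $\mathcal F_{k+1}$, such that $g_k$, $G_k$ and $\mathcal F_k$ are independent and*

$$r_{k+1}=N_k(r_k+t_kB_ke_k)+\Sigma_kg_k,\qquad B_{k+1}=(I-\Gamma_k^2)^{1/2}B_k+\Gamma_kG_k. \tag{6}$$

*Here $N_k,\Sigma_k,\Gamma_k$ are the nonrandom diagonal matrices*

$$N_k=\operatorname{diag}\bigl((1+t_k^2/D)^{-d_i/2}\bigr),\quad \Sigma_k=N_k\operatorname{diag}\bigl(\psi_i(t_k^2)^{1/2}\bigr),\quad \Gamma_k=\operatorname{diag}\bigl((1-1/\xi_i'(t_k^2))^{1/2}\bigr).$$

*If $|t_k|\le1$, then*

$$\|N_k\|\le1,\qquad\|\Sigma_k\|\le t_k^2,\qquad \frac{t_k^2}{3\Lambda}I\preceq\Gamma_k^2\preceq t_k^2I. \tag{7}$$

*Proof* Expanding (5) shows that in any orthonormal coordinates the coefficients of $F$ are independent. Thus $F$ is a standard Gaussian vector in a Euclidean space $\mathcal P$ of polynomial systems in which the monomials of any orthonormal coordinates are orthogonal.

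For a subspace $V$, let $\mathcal P(V)$ be spanned by the monomials of degree at most one in the coordinates of $V^\perp$. This space increases with $V$. Knowing $F$ and $J$ on $V$ is the same as knowing the projection of $F$ onto $\mathcal P(V)$.

Let $\mathcal F_k$ be generated by $e_0,\dots,e_{k-1}$, the projection of $F$ onto $\mathcal P(V_k)$, and the independent auxiliary variables used below in the first $k$ steps. The space $V_{k+1}$ is $\mathcal F_k$-measurable, and orthogonal components of a standard Gaussian vector are independent. By induction, the projection of $F$ onto $\mathcal P(V_k)^\perp$ is therefore standard Gaussian given $\mathcal F_k$.

The remainder $R_k$ depends only on this projection and on $V_k$ and $x_k$. So we may compute its law as if $V_k$ and $x_k\in V_k$ were fixed. In that case (3) and (5) give the components of $F_{x_k}$ the covariances $\xi_i(w^{\mathrm T}w')$ on $W_k$. Removing the terms of degree 0 and 1 proves (i).

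Now differentiate these covariances. Given $\mathcal F_k$, the value of the $i$th component of $R_k$ at $t_ke_k$ has variance $\psi_i(t_k^2)$. Its derivatives there along an orthonormal basis of $W_{k+1}$ have variance $\psi_i'(t_k^2)=\xi_i'(t_k^2)-1$. All these variables are uncorrelated, because $W_{k+1}\perp e_k$. Normalizing them defines $g_k$ and the restriction of $G_k$ to $W_{k+1}$. Complete $G_k$ on $V_{k+1}$ with auxiliary Gaussian variables. If $t_k=0$, take all of $g_k$ and $G_k$ to be auxiliary.

Define $B_0=A_0$ and define $B_{k+1}$ by (6). Since $\xi_i'(t_k^2)=\nu(t_ke_k)^{2d_i-2}$, formula (4) gives the first equation of (6) and shows that $A_{k+1}=B_{k+1}$ on $W_{k+1}$. The matrix $A_0$ consists of the linear coefficients of $F$, so it is standard Gaussian and independent of $r_0$. By (6), every $B_k$ is then standard Gaussian.

Finally, (7) follows from $\psi_i(u)\le e^u-1-u\le u^2$ and $1+u/(2\Lambda)\le\xi_i'(u)\le e^u$ for $0\le u\le1$. □

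Lemma 4 applies to Algorithm 1 with $t_k=\delta_k$ and $e_k=s_k/\delta_k$. Put

$$\ell_k=\|r_k+A_ks_k\|,\qquad H_k=\tfrac12\max(n\theta^{2k},\kappa),\qquad U_k=\delta_k^2\sqrt{H_k}.$$

Thus $\ell_k$ is the part of the residual that the linear model fails to remove. Each step adds a new part of size $O(U_k)$, almost orthogonal to the old one. The change in the Jacobian allows the old part to be shortened by a fixed multiple of $U_k/\sqrt\Lambda$. The next lemma shows that this gain outweighs the loss at every scale.

**Lemma 5** *There are absolute constants $\delta_0,c_2\in(0,1)$ and $M\ge80$ with the following property. Let Assumption 1 hold and put $\theta=(1-c_2/\Lambda)^{1/6}$. Let $\mathcal E_k$ be the event $\ell_k\le M\sqrt\Lambda\,U_k$. Then $\mathcal E_0$ holds outside probability $Ce^{-cn}$, and whenever $H_k\ge k+2$,*

$$\mathbb P(\mathcal E_k\setminus\mathcal E_{k+1})\le Ce^{-cH_k/\Lambda}.$$

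*Proof* Write $\delta,H,U$ for $\delta_k,H_k,U_k$. Put $B=B_{k+1}$, $W=W_{k+1}$, $h=\lfloor H\rfloor$, and

$$\beta=\frac{\delta}{\sqrt{3\Lambda}},\qquad\gamma=\frac{U}{80\sqrt\Lambda}.$$

Then $2\le h\le n/2$, $h\ge H/2$, $\kappa\le3h$ and $\operatorname{codim}W\le h$. By (6) and (7), $r_{k+1}=\rho+z$, where $z=\Sigma_kg_k$ and $\rho$ is $\mathcal F_k$-measurable with $\|\rho\|\le\ell_k$. Write $\rho=\|\rho\|u$ with an $\mathcal F_k$-measurable unit vector $u$.

We build a feasible point for Step 3 at iteration $k+1$ from three pieces.

*Cancelling the noise.* Apply Lemma 3 to $\tilde B=BP_{k+1}$ and $z$, with $v=\delta^2$ and $\mathcal G=\sigma(\mathcal F_k,G_k)$. Outside probability $Ce^{-ch}$ we obtain $s'\in W$ with

$$z+Bs'=\Pi z,\qquad\|\Pi z\|\le3U,\qquad\|s'\|\le C\delta^2\sqrt{n/h}\le2C\delta_0\delta .$$

Fix $\delta_0$ so small that the last bound is at most $\delta/8$. Given $\mathcal G$, the variable $u^{\mathrm T}\Pi z$ is centred Gaussian with variance at most $\delta^4$. Hence $|u^{\mathrm T}\Pi z|\le\gamma$ outside probability $2e^{-cH/\Lambda}$.

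*Shortening $\rho$.* Let $B'=(I-uu^{\mathrm T})B$. Let $E\subset W$ be spanned by $h$ right singular vectors of $B'|_W$ with the smallest singular values, zeros included. Every subspace of dimension $2h$ meets $W$ in dimension at least $h$, so the minimax principle gives $\|B'|_E\|\le\sigma_{2h}(B)$.

If $2H=\kappa$, then $\sigma_{2h}(B)=0$. Otherwise $2H=n\theta^{2k}$, and Lemma 2 bounds $\sigma_{2h}(B)$ by $2C_1h/\sqrt n$. In both cases, outside probability $Ce^{-ch}$,

$$\|B'|_E\|\le\frac{2C_1\delta\sqrt H}{\delta_0}. \tag{8}$$

Given $\mathcal F_k$, the columns of $B$ are independent Gaussian vectors with covariance $\Gamma_k^2\succeq\beta^2I$. Given also $B'$, the entries of $B^{\mathrm T}u$ are therefore independent Gaussian variables with common variance $1/(u^{\mathrm T}\Gamma_k^{-2}u)\ge\beta^2$. This conditioning determines $E$. By Lemma 1(a), the projection of $B^{\mathrm T}u$ onto $E$ has norm at least $\beta\sqrt h/2$ outside probability $e^{-ch}$. Since $(\delta/8)\beta\sqrt h/2\ge2\gamma$, there is $s''\in E$ with

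$$\|s''\|\le\delta/8,\qquad u^{\mathrm T}Bs''=-\min(\|\rho\|,2\gamma).$$

*Adjusting the length.* As $\dim E\ge2$, there is a unit vector $w\in E$ with $u^{\mathrm T}Bw=0$. Our choice of $c_2$ below will give $\theta\ge1/2$, so $\|s'+s''\|\le\delta/4\le\delta_{k+1}$. Hence there is a real $a$, with $|a|\le5\delta/4$, such that $s=s'+s''+aw$ has norm $\delta_{k+1}$. This $s$ is feasible, and

$$r_{k+1}+Bs=\rho+\Pi z+B(s''+aw).$$

On $\mathcal E_k$, the component of this vector along $u$ has absolute value at most

$$\max(\|\rho\|-2\gamma,0)+\gamma\le M\sqrt\Lambda\,U-\gamma .$$

By (8) and $\|s''+aw\|\le2\delta$, its component orthogonal to $u$ has norm at most $bU$, where $b=3+4C_1/\delta_0$. Note that $b$ does not depend on $M$ or $\theta$. Therefore

$$\ell_{k+1}^2\le\Bigl(M^2\Lambda-\frac M{40}+1+b^2\Bigr)U^2 .$$

Choose $M=\max(80(1+b^2),\,8/\delta_0^2)$ and $c_2=1/(80M)$. The right side is then at most $M^2\Lambda\theta^6U^2$. Since $U_{k+1}\ge\theta^3U$, the event $\mathcal E_{k+1}$ holds.

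For $k=0$, Lemma 1 gives $\ell_0\le\|r_0\|+\|A_0\|\le5\sqrt{\Lambda n}\le M\sqrt\Lambda\,U_0$ outside probability $Ce^{-cn}$. □

From now on, Algorithm 1 is run with the $\delta_0$ and $\theta$ of Lemma 5 and with

$$q=1+\Bigl\lceil\frac{5\log n}{\log(1/\theta)}\Bigr\rceil .$$

Then $5\log n\le q\le C\Lambda\log n$ and $\theta^{q-1}\le n^{-5}$.

**Theorem 1** *There is an absolute constant $C_2$ with the following property. Let Assumption 1 hold and let $n\ge C_2\Lambda\log n$. With probability at least $1-n^{-2}$,*

$$\ell_k\le M\sqrt\Lambda\,U_k\qquad\text{and}\qquad\|r(x_{k+1})\|\le C\sqrt{\Lambda n}\;\theta^{2k} \tag{9}$$

*for every $k<q$ such that $\max(n\theta^{2k},\kappa)\ge C_2\Lambda\log n$.*

*In particular, if $C_2\Lambda(\log n)/n\le\varepsilon\le1/2$, then with this probability Algorithm 1 finds a point with $\|r(x)\|\le C\varepsilon\sqrt{\Lambda n}$ in $O(\Lambda\log(1/\varepsilon))$ evaluations. This includes the case $m=n$.*

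*Proof* The admissible indices $k$ form an initial segment. For large $C_2$ they satisfy $q+1\le H_k\le n/2$, and the failure probabilities in Lemma 5 sum to at most $n^{-2}/2$. Also $\|g_k\|\le2\sqrt n$ for all $k<q$ outside probability $qe^{-n/2}\le n^{-2}/2$. Now (9) follows from $\|r_{k+1}\|\le\ell_k+\delta_k^2\|g_k\|$.

For the last statement, take the largest $k$ with $\theta^{2k}\ge\varepsilon$. □

A small residual does not by itself imply that a solution is nearby. Indeed, discarding the earlier directions may leave a Jacobian with very small singular values. We deal with this by applying the Newton–Kantorovich theorem in a weighted norm.

We use the following form of that theorem (Ortega and Rheinboldt 1970, Sect. 12.6). Let $\Psi:\mathbb R^m\to\mathbb R^m$ satisfy $\Psi'(0)=I$ and $\|\Psi(0)\|\le\eta$. Suppose that $\|\Psi''(z)\|\le L$ for $\|z\|\le2\eta$, and that $L\eta\le1/4$. Then the Newton iterates $z_j$ from $z_0=0$ are well defined and converge to a zero $z_*$, with

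$$\|z_j-z_*\|\le4\eta\,2^{-2^j}. \tag{10}$$

**Theorem 2** *There is an absolute constant $C_3$ with the following property. Let Assumption 1 hold and let*

$$n-m\ge C_3\Lambda^4\log n .$$

*With probability at least $1-1/n$, the iterates $y_0=x_q,y_1,y_2,\dots$ of Step 5 are well defined and converge to a real solution $x_*$ of (1), and*

$$\|y_j-x_*\|\le n^{-3}\,2^{-2^j}\qquad(j\ge0).$$

*The point $x_q$ is computed from $q=O(\Lambda\log n)$ evaluations of $F$ and $J$.*

*Proof* Taking $C_3$ large, we may assume that $n$, $\kappa/\Lambda$ and $\kappa/(\Lambda^3q)$ exceed any given absolute constant. Each exceptional event below then has probability $O(n^{-2})$, and we discard these events as they occur.

Put $k=q-1$, $\delta=\delta_k\le n^{-5}$, $\beta=\delta/\sqrt{3\Lambda}$, $P=P_q$ and $B=B_q$. By (6),

$$B=\hat B+\Gamma_kG_k,\qquad \hat B=(I-\Gamma_k^2)^{1/2}B_k .$$

Both $\hat B$ and $P$ are $\mathcal F_k$-measurable. We have $\|G_k\|\le3\sqrt n$ and, by Theorem 1, $\ell_k\le M\delta^2\sqrt{\Lambda\kappa}$.

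*The least singular value of $BP$.* By Lemma 2 with $h=\kappa+1$, all $m$ singular values of $\hat B$ and of $B$ are at least $n^{-1/2}$. Since $I-P$ has rank $q$, each of $\hat BP$ and $BP$ has at most $q$ of its $m$ singular values below $n^{-1/2}$.

Let $Y\subset\mathbb R^m$ be spanned by the corresponding left singular vectors of $\hat BP$, and let $E=W_q\cap\ker\hat B$. These spaces are $\mathcal F_k$-measurable, with $\dim Y\le q\le\kappa/100$ and $\dim E\ge\kappa/2$. Let $P_E$ be the orthogonal projector onto $E$. Lemma 1(b), applied to the restriction of $P_EG_k^{\mathrm T}$ to $\Gamma_kY$, gives

$$\|P_EG_k^{\mathrm T}\Gamma_kv\|\ge\tfrac12\beta\sqrt\kappa\,\|v\|\qquad(v\in Y).$$

Write a unit vector of $\mathbb R^m$ as $v=v_1+v_2$, with $v_1\in Y$ and $v_2\perp Y$. If $\|v_2\|\ge4n\delta$, then

$$\|PB^{\mathrm T}v\|\ge n^{-1/2}\|v_2\|-3\delta\sqrt n\ge\delta\sqrt n .$$

If $\|v_2\|<4n\delta$, then

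$$\|PB^{\mathrm T}v\|\ge\|P_EG_k^{\mathrm T}\Gamma_kv\|\ge\tfrac12\beta\sqrt\kappa\,\|v_1\|-12n^{3/2}\delta^2\ge\tfrac14\beta\sqrt\kappa .$$

Thus $BP$ has rank $m$, and its $m$ singular values are at least

$$\sigma=\tfrac14\beta\sqrt\kappa=\delta\sqrt{\kappa/(48\Lambda)} .$$

*The weighted system.* Put $S=(BPB^{\mathrm T})^{1/2}$, $Z=S^{-1/2}$ and $Q=PB^{\mathrm T}S^{-1}$. Then $Q$ maps $\mathbb R^m$ isometrically onto $\operatorname{range}(P_qA_q^{\mathrm T})\subset W_q$, and

$$\|Z\|^2\le\frac1\sigma,\qquad\|Z\|_{HS}^2\le\frac q\sigma+n^{3/2}\le\frac{2q}\sigma. \tag{11}$$

Define $\Psi(z)=ZF_{x_q}(QZz)$, so that $\Psi'(0)=I$. Newton's method is affine invariant, so the Newton iterates $z_j$ for $\Psi$ correspond to $y_j=x_q+\nu(x_q)QZz_j$.

The vector $g_k$ is independent of $Z$. Hence (6), (11) and Lemma 1(a) with $y=\sqrt q$ give

$$\|\Psi(0)\|\le\sigma^{-1/2}\bigl(\ell_k+3\delta^2\sqrt q\bigr)\le\eta:=2M\delta^2\sqrt{\Lambda\kappa/\sigma}.$$

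For $\|z\|\le2\eta$ we have

$$\|QZz\|\le2\eta\sigma^{-1/2}\le C\Lambda\delta\le n^{-4}. \tag{12}$$

*The second derivative.* Condition on $\mathcal F_q$ and use Lemma 4(i) for $R=R_q$. The trilinear form

$$X(v,a,b)=v^{\mathrm T}R''(0)[Qa,Qb]$$

is centred Gaussian with variance at most $2\|v\|^2\|a\|^2\|b\|^2$. Let $v,a,b$ range over the image of the unit ball under $Z$. This index set lies in an ellipsoid whose squared semi-axes sum to $9\|Z\|_{HS}^2$. By trilinearity, the increment condition of Lemma 1(c) holds with constant $C\|Z\|^2$. Taking $y=\sqrt q$ and using (11), we get

$$\|\Psi''(0)\|=\sup X\le C\|Z\|^2\|Z\|_{HS}+C\|Z\|^3\sqrt q\le C\sqrt q\,\sigma^{-3/2}.$$

The part of $R$ of degree $l$ is given by a tensor whose expected squared Frobenius norm is at most $n^{l+1}/l!$. Therefore

$$\mathbb E\sup_{\|w\|\le n^{-1/2}}\|R'''(w)\|\le\sum_{l\ge3}l^3\Bigl(\frac{n^{l+1}}{l!}\Bigr)^{1/2}n^{-(l-3)/2}\le Cn^2 .$$

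By Markov's inequality, this supremum is at most $n^4$ outside probability $Cn^{-2}$. Then (12) gives $\|R''(QZz)-R''(0)\|\le1$ for $\|z\|\le2\eta$. So $\|\Psi''(z)\|\le L:=C\sqrt q\,\sigma^{-3/2}$ on that ball.

*Convergence.* We now have

$$L\eta\le\frac{C\delta^2\sqrt{\Lambda\kappa q}}{\sigma^2}\le C\sqrt{\frac{\Lambda^3q}{\kappa}}\le\frac14 ,$$

so (10) holds. Since $\Lambda\le D$,

$$\nu(x_q)^2=\prod_{i<q}\bigl(1+\delta_i^2/D\bigr)\le e^{C\Lambda/D}\le C .$$

Combining this with (10) and (12) gives $\|y_j-x_*\|\le Cn^{-4}2^{-2^j}$. The total failure probability is $O(n^{-2})$. As $n$ is large, the theorem follows. □

## Comparison with other methods

We compare Algorithm 1 with all methods that use the same kind of information. A *method with $p$ evaluations* evaluates $F$ and $J$ at $p$ points of $\mathbb R^n$ and then outputs a point of $\mathbb R^n$. Each point may be any measurable function of all earlier data and of independent random choices. Newton's method, the iteration (2), quasi-Newton methods, and multipoint methods of any order built from $F$ and $J$ are all included.

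**Theorem 3** *There is an absolute constant $\lambda\in(0,1/6]$ with the following property. Let Assumption 1 hold with $d_1=\dots=d_m=d\le\exp(n^{1/3})$, and let the integer $p\ge0$ satisfy*

$$n\lambda^{2p+4}\ge\kappa+\sqrt n. \tag{13}$$

*Then, outside probability $Ce^{-c\sqrt n}$, the output $x$ of any given method with $p$ evaluations satisfies*

$$\|r(x)\|\ge\lambda^{3p+6}\sqrt n .$$

*Proof* By conditioning on its random choices, we may assume that the method is deterministic. Apply the Gram–Schmidt process to its $p$ evaluation points and its output, inserting a new direction by a fixed rule whenever a point lies in the span already obtained. This gives an adapted sequence $e_0,\dots,e_p$, and the output lies in $V_{p+1}$.

Every point of $V_{p+1}$ is the point $x_{p+1}$ of Lemma 4 for exactly one vector $t=(t_0,\dots,t_p)$. We first show that for each nonrandom $t$,

$$\mathbb P\bigl(\|r_{p+1}\|<2\lambda^{3p+6}\sqrt n\bigr)\le C(p+2)e^{-c\sqrt n}. \tag{14}$$

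As the degrees are equal, we may regard $N_i,\Sigma_i,\Gamma_i$ as scalars.

*The last long step.* Put $t_{-1}=1$, and let $j\in\{-1,\dots,p\}$ be the largest index with $|t_j|\ge\lambda^{j+1}$. Put $\delta=\lambda^{j+1}/2$ and $h=\lfloor n\delta^2\rfloor$. By the choice of $j$ and by (13),

$$\sum_{i>j}|t_i|\le4\lambda\delta,\qquad\kappa+\sqrt n\le h\le n/4,\qquad h\ge n\delta^2/2. \tag{15}$$

Given $B_{j+1}$ and, if $j\ge0$, also $\mathcal F_j$, the vector $r_{j+1}$ is Gaussian with covariance $v^2I$ for some $v\ge\delta^2$. For $j=-1$ this holds with $v=1$. For $j\ge0$, the inequality $\xi_1(u)\ge(1+u/2)^2$, valid for $u\ge0$, gives

$$v=\Sigma_j\ge \frac{t_j^2}{2+t_j^2}\ge\frac{\lambda^{2j+2}}3\ge\delta^2 .$$

Project $r_{j+1}$ onto the span of the left singular vectors of $B_{j+1}$ that belong to $\sigma_{\kappa+1},\dots,\sigma_{\kappa+h}$. Let $y_{j+1}$ be the unit vector along this projection. By Lemmas 1(a) and 2, outside probability $Ce^{-ch}$,

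$$y_{j+1}^{\mathrm T}r_{j+1}\ge\tfrac12\delta^2\sqrt h,\qquad\|B_{j+1}^{\mathrm T}y_{j+1}\|\le\frac{2C_1h}{\sqrt n}\le2C_1\delta\sqrt h. \tag{16}$$

*The later steps.* We show that the remaining short steps cannot remove this component of the residual. Let $j<i\le p$, and suppose that an $\mathcal F_i$-measurable vector $y_i$ with $\|y_i\|\le2$ has been constructed.

Let $Q$ be the orthogonal projector onto $\{y_i,\ r_i+t_iB_ie_i\}^\perp$. Given $\mathcal F_i$, the vector $z=\Gamma_iG_i^{\mathrm T}y_i$ is independent of $QB_{i+1}$ and has covariance at most $4t_i^2I$. The matrix $QB_{i+1}$ differs from $B_{i+1}$ by rank at most two. By the transposed form of Lemma 3, outside probability $Ce^{-ch}$ there is $y'\in\operatorname{range}Q$ with

$$\|y'\|\le C|t_i|/\delta,\qquad\|z+B_{i+1}^{\mathrm T}y'\|\le6|t_i|\sqrt h .$$

Put $y_{i+1}=y_i+y'$. This vector is independent of $g_i$, so $|y_{i+1}^{\mathrm T}g_i|\le\|y_{i+1}\|\sqrt h$ outside probability $2e^{-h/2}$. From (6) and (7) we obtain

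$$\begin{aligned}
\|y_{i+1}\|&\le\|y_i\|+C|t_i|/\delta,\\
\|B_{i+1}^{\mathrm T}y_{i+1}\|&\le\|B_i^{\mathrm T}y_i\|+6|t_i|\sqrt h,\\
y_{i+1}^{\mathrm T}r_{i+1}&\ge N_i\,y_i^{\mathrm T}r_i-|t_i|\,\|B_i^{\mathrm T}y_i\|-t_i^2\|y_{i+1}\|\sqrt h ,
\end{aligned}$$

where $1-t_i^2\le N_i\le1$. If an exceptional event occurs, we stop the construction.

Let $\lambda$ be a sufficiently small absolute constant. By (15) and (16), the first two inequalities keep $\|y_i\|\le2$ and $\|B_i^{\mathrm T}y_i\|\le(2C_1+1)\delta\sqrt h$ for all $i\le p+1$. The third then gives

$$y_{p+1}^{\mathrm T}r_{p+1}\ge\bigl(\tfrac12-C\lambda\bigr)\delta^2\sqrt h\ge\tfrac14\delta^2\sqrt h .$$

Hence

$$\|r_{p+1}\|\ge\frac{\delta^3\sqrt n}{12}\ge\frac{\lambda^{3p+3}\sqrt n}{96}\ge2\lambda^{3p+6}\sqrt n ,$$

which proves (14).

*All points of $V_{p+1}$.* Let $\tilde F$ be the homogenized system, so that $r(x)=\tilde F(\hat x)$ with $\hat x=(1,x/\sqrt d)/\nu(x)$ on the unit sphere. Its components have covariance $(\hat x^{\mathrm T}\hat y)^d$, so their increments have variance at most $d\|\hat x-\hat y\|^2$.

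Apply Lemma 1(c) to $v^{\mathrm T}\tilde F(\hat x)$, with $v$ and $\hat x$ unit vectors. It gives $\sup\|\tilde F\|\le C\sqrt{dn}$ on the sphere outside probability $e^{-n/2}$. On each great circle, $\tilde F$ is a trigonometric polynomial of degree at most $d$. By Bernstein's inequality, $\tilde F$ is therefore $Cd^{3/2}\sqrt n$-Lipschitz on the sphere.

The points $\hat x$ with $x\in V_{p+1}$ fill an open hemisphere of dimension $p+1$. In the coordinates given by $e_0,\dots,e_p$, choose a nonrandom net of this hemisphere with mesh $(dn)^{-2}$ and at most $(Cdn)^{2p+4}$ points. Each net point corresponds to a nonrandom $t$.

By (13), $p\le\log n$, so the net has at most $\exp(Cn^{1/3}\log n)$ points. By (14), outside probability $Ce^{-c\sqrt n}$ all of them have $\|r\|\ge2\lambda^{3p+6}\sqrt n$. Passing from the output to the nearest net point changes $r$ by at most $Cn^{-3/2}$, while (13) gives $\lambda^{3p+6}\sqrt n\ge n^{-1/4}$. This proves the theorem for large $n$. For bounded $n$ it holds after enlarging $C$. □

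**Corollary 1** *Let Assumption 1 hold with a common degree $d\le\exp(n^{1/3})$, and let $n$ be sufficiently large. Consider the least number of evaluations with which some method attains a given residual with probability at least $1/2$.*

*(a) If $m=n$ and $C(\log n)/n\le\varepsilon\le c$, this number is $\Theta(\log(1/\varepsilon))$ for the target $\|r(x)\|\le\varepsilon\sqrt n$.*

*(b) If $C\log n\le n-m\le n^{0.99}$, this number is $\Theta(\log n)$ for the target $\|r(x)\|\le1/n$.*

*In both cases the implied constants are absolute, and Algorithm 1 attains the bound.*

*Proof* The upper bounds follow from Theorem 1, with $k=q-1$ in case (b).

For the lower bound in (a), take the largest $p$ with $\lambda^{3p+6}>\max(\varepsilon,n^{-3/4})$. It satisfies (13), and $p\ge c\log(1/\varepsilon)$ because $\varepsilon\ge1/n$.

In (b), condition (13) holds for all $p\le c\log n$, and Theorem 3 then gives $\|r(x)\|\ge n^{-1/4}$. □

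## Conclusion

We have given a Newton-like method that uses one function value and one Jacobian per iteration, and whose memory is a projector updated by a rank-one matrix. For real Gaussian systems of equal degree with at least $C\log n$ more unknowns than equations, it reaches the region of quadratic convergence in $O(\log n)$ steps with high probability. Under the conditions of Corollary 1, neither a higher local order nor any other use of memory can reduce the number of evaluations by more than a constant factor.

The results are asymptotic. We have not optimized the constants and report no numerical experiments. The spare unknowns are needed in our proof because each step uses up one direction. For exactly square systems we reach relative residual $O((\log n)/n)$, and it remains open whether a solution can be located in polylogarithmically many evaluations.
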